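# Cardinality Matching and an (f(ε), 1+ε)-Approximation for Metric Unsplittable Capacitated Facility Location without Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Capacitated Concentrator Location Problem, also known as unsplittable hard-capacitated facility location, in which assigning a job costs its demand times a metric distance. Suppose that no demand exceeds the smallest capacity, as in every feasible instance with equal capacities. For every fixed $0<\varepsilon\le1$, we give a deterministic polynomial-time algorithm that exceeds capacities by a factor of at most $1+\varepsilon$. Its cost is within a factor $\exp(O(\varepsilon^{-2}\log^3(2/\varepsilon)))$ of the optimum. Even for equal capacities, earlier algorithms either lost a logarithmic factor in cost or exceeded capacities by a factor of $4/3$. We also show that the cost factor must depend on $\varepsilon$. Unless P = NP, it is $\Omega(\log(1/\varepsilon))$, even with equal capacities and no fixed costs.

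The algorithm rests on a formulation that disaggregates each agent by the number of jobs of each type it receives. For this formulation we introduce the Multi-Agent Cardinality Matching Inequality. With metric costs, boundedly many job types, bounded cardinalities and one agent per site, these inequalities make the integrality gap constant. Inequalities in the variables of a bounded number of agents leave it unbounded.

**Keywords:** Integer Programming, Generalized Assignment, Facility Location, Valid Inequalities, Approximation Algorithms.

## 1. Introduction

The Capacitated Concentrator Location Problem (CCLP) is a fixed-charge relative of the Generalized Assignment Problem (GAP). It arises when each terminal of a network, or each customer of a warehouse system, must be served from a single site of limited capacity.

Let $N$ be a set of $n$ jobs and $S$ a set of sites. Job $j$ has demand $a_j>0$. Site $s$ has capacity $b_s>0$ and fixed cost $f_s\ge0$. Jobs and sites lie in a metric space with distance $d$, and several may share a location. The standard formulation is

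$$\textbf{(Ps)}\qquad \text{Minimize}\quad \sum_{s\in S}f_sw_s+\sum_{s\in S}\sum_{j\in N}a_j\,d(j,s)\,x_{sj}$$

$$\text{s.t.}\quad\sum_{j\in N}a_jx_{sj}\le b_sw_s\qquad\forall s\in S,\tag{1}$$

$$\sum_{s\in S}x_{sj}=1\qquad\forall j\in N,\tag{2}$$

$$x_{sj},\,w_s\in\{0,1\}.\tag{3}$$

Deciding whether (**Ps**) is feasible includes bin packing, so an efficient algorithm must be allowed some overload. Given a feasible instance with optimal value $\mathrm{OPT}$, an *$(\alpha,\beta)$-approximation* returns an assignment of cost at most $\alpha\,\mathrm{OPT}$ in which each site $s$ has load at most $\beta b_s$. Put
$$\rho=\max\{1,\ \max_j a_j/\min_s b_s\}.$$
The case $\rho=1$, in which every job fits every site, is called the *no-bottleneck* case. It includes equal capacities, but it allows capacities to differ by any factor.

Murthy and Ransbotham (2017) disaggregated the GAP by the number of jobs given to each agent. They asked for cardinality matching inequalities that involve many agents, and they named the CCLP as a further application. In this paper we pursue both suggestions and obtain three results.

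First, the CCLP has an $(\alpha,1+\varepsilon)$-approximation in which $\alpha$ depends only on $\varepsilon$ and $\rho$, and the running time is polynomial when these two are fixed (Theorem 9). Second, unless P = NP, every polynomial-time algorithm with overload $1+\varepsilon$ has $\alpha=\Omega(\log(1/\varepsilon))$, even for equal capacities (Theorem 10). Behsaz et al. (2016) raised the question of whether equal capacities admit an $(O(1),1+\varepsilon)$-approximation, or at least an $(f(\varepsilon),1+\varepsilon)$-approximation. Our two theorems show that the latter exists and that, unless P = NP, the factor cannot be an absolute constant. Third, one class of cardinality matching inequalities gives the disaggregated formulation a constant integrality gap. This holds for metric costs, boundedly many job types, bounded cardinalities and one agent per site (Theorem 8).

Section 2 reviews earlier work. Section 3 presents the disaggregated formulation and reduces (**Ps**) to it. Section 4 introduces the new inequality. Section 5 establishes its strength and derives the algorithm. Section 6 proves the lower bound, and Section 7 concludes.

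## 2. Literature Review

When demands may be split, metric capacitated facility location has constant-factor algorithms with no overload. Bansal et al. (2012) obtain any ratio above 5 for arbitrary capacities. For unsplittable demands, Shmoys et al. (1997) gave the first algorithm with constant cost factor and constant overload. When $\rho=1$, rounding a splittable solution by the method of Shmoys and Tardos (1993) gives an $(O(1),2)$-approximation.

Two lines of work reduce the overload. Bateni and Hajiaghayi (2012) use tree embeddings to obtain an $(O(\log n),1+\varepsilon)$-approximation. It runs in polynomial time for nearly equal capacities and in quasi-polynomial time in general. Behsaz et al. (2016) obtain $(9,3/2)$- and $(29.315,4/3)$-approximations for equal capacities. To our knowledge these are the best earlier guarantees for general metrics. Constant factors with overload $1+\varepsilon$ are known for capacitated $k$-median (see Dai and Li 2026), but they concern unit demands, where no packing problem arises. For clustering with prescribed count vectors, Dai et al. (2022) obtain a logarithmic factor, again through tree embeddings.

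On the polyhedral side, Gouveia and Saldanha-da-Gama (2006) index the variables of concentrator location by load. Murthy and Ransbotham (2017) index the variables of the GAP by cardinality and introduce a 2-Agent Cardinality Matching Inequality. Our formulation is theirs, with a vector of cardinalities in place of a single one. Our inequality shares the purpose of theirs but has a different form.

Several of our tools are known. The removal of small jobs follows an idea of Behsaz et al. (2016), and demands are rounded in the manner of Hochbaum and Shmoys (1987). Section 5.2 combines the rounding method of Bárány and Grinberg (1981) with the Steinitz argument of Eisenbrand and Weismantel (2020). Section 5.3 uses the primal-dual method of Goemans and Williamson (1995), with reverse deletion as in Williamson et al. (1995). The new steps are the reduction of the fractional problem to finitely many single-commodity problems (Proposition 5) and the bound on inactive leaves (Proposition 7).

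## 3. Disaggregated Formulation with Job Types

Fix integers $q,K\ge1$ and let $\mathcal B=\{k\in\mathbb Z_+^q:\|k\|_1\le K\}$.

**Definition 1.** In a *typed instance*, the jobs are partitioned into types $N_1,\dots,N_q$, and $t(j)$ denotes the type of job $j$. Each site $s$ has a fixed cost $f_s\ge0$ and houses a set $M_s$ of agents. We write $M$ for the set of all agents and $s(i)$ for the site of agent $i$. Distances to $i$ are distances to $s(i)$. Each agent has a set $\mathcal K_i\subseteq\mathcal B$ of admissible *cardinality vectors*, with $0\in\mathcal K_i$.

Let $y_{ik}=1$ if agent $i$ receives exactly $k_t$ jobs of each type $t$. Let $z_{ijk}=1$ if, in addition, job $j$ is one of them. The index $k$ ranges over $\mathcal K_i$. The disaggregated formulation is

$$\textbf{(Pd)}\qquad\text{Minimize}\quad\sum_{s}f_sw_s+\sum_{i,j,k}d(i,j)\,z_{ijk}$$

$$\text{s.t.}\quad\sum_{i,k}z_{ijk}=1\qquad\forall j,\tag{4}$$

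$$\sum_{j\in N_t}z_{ijk}=k_t\,y_{ik}\qquad\forall i,k,t,\tag{5}$$

$$\sum_ky_{ik}=1\qquad\forall i,\tag{6}$$

$$z_{ijk}\le y_{ik},\qquad 1-y_{i0}\le w_{s(i)}\qquad\forall i,j,k,\tag{7}$$

$$z_{ijk},\,y_{ik},\,w_s\in\{0,1\}.\tag{8}$$

We write $x_{ij}=\sum_kz_{ijk}$. We assume that (**Pd**) is feasible and denote its optimal value by $\mathrm{OPT}_d$. An algorithm for (**Pd**) is *efficient* if its running time is at most a function of $q$ and $K$ times a fixed polynomial in the input size.

### 3.1 Comparing (Ps) and (Pd)

We use two published results.

- Metric uncapacitated facility location with arbitrary demands has a deterministic polynomial-time 3-approximation (Jain and Vazirani 2001).
- A fractional assignment of items of size at most $u$ can be made integral without increasing a given linear cost, while each load increases by at most $u$ (Shmoys and Tardos 1993).

**Proposition 1.** Let $0<\varepsilon\le1$ and $\delta=\varepsilon/8$. From a feasible instance of (**Ps**) one can efficiently construct a feasible typed instance with
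$$q=O(\delta^{-1}\log(\rho/\delta)),\qquad K=\lceil2\rho/\delta^2\rceil.$$
Any solution of it with cost at most $\alpha\,\mathrm{OPT}_d$ yields an assignment for (**Ps**) with loads at most $(1+\varepsilon)b_s$ and cost at most $(3+4\alpha\rho/\delta)\,\mathrm{OPT}$.

**Proof:** Scale demands and capacities so that $\min_sb_s=1$, and scale distances so that costs are unchanged. Then $a_j\le\rho$ for all $j$. The total demand is at most $n\rho$, so we may lower any larger capacity to $n\rho$.

*Small jobs.* Ignoring capacities, compute an assignment $\tau$ of cost at most $3\,\mathrm{OPT}$. Call job $j$ *small* if $a_j\le\delta$, and *large* otherwise. At each site $s$, group the small jobs with $\tau(j)=s$ greedily into *bundles* of total demand in $(\delta,2\delta]$. The small jobs left over have total demand at most $\delta$, and we assign them to $s$ permanently. Each bundle is located at $s$. The bundles and the large jobs are called *items*. Their sizes lie in $(\delta,\rho]$.

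Let $\sigma$ be an optimal solution of (**Ps**). Keep each large job where $\sigma$ puts it. Split each bundle among the sites opened by $\sigma$, in the proportions in which $\sigma$ splits its demand. This fractional assignment respects the capacities. A bundled job $j$ contributes
$$a_j\,d(\tau(j),\sigma(j))\le a_j\,d(\tau(j),j)+a_j\,d(j,\sigma(j))$$
to its cost. Rounding the bundles therefore gives an integral assignment $\sigma'$ of the items with cost at most $4\,\mathrm{OPT}$ and loads at most $b'_s=b_s+2\delta$.

*Types and agents.* Round each item size down to a number $\tilde a_t=\delta(1+\delta)^{t-1}$ with $t\ge1$, and call $t$ the type of the item. This gives the stated value of $q$.

If $b'_s\le\rho/\delta$, site $s$ houses $m_s=1$ agent of capacity $c_s=b'_s$. Otherwise it houses $m_s=\lceil\delta b'_s/\rho\rceil\le2\delta b'_s/\rho$ agents, each of capacity $c_s=b'_s/m_s+\rho$. In both cases
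$$m_s\le n+1,\qquad c_s\le2\rho/\delta,\qquad m_sc_s\le(1+2\delta)b'_s.$$
For $i\in M_s$ let $\mathcal K_i=\{k\in\mathbb Z_+^q:\sum_t\tilde a_tk_t\le c_s\}$. Then $\mathcal K_i\subseteq\mathcal B$.

The items that $\sigma'$ sends to $s$ fit its agents. This is clear if $m_s=1$. Otherwise give each item in turn to a least loaded agent, whose load beforehand is at most $b'_s/m_s$. So the typed instance is feasible. Since every item has size above $\delta$, we have $\mathrm{OPT}_d\le4\,\mathrm{OPT}/\delta$.

*Recovering a solution.* Given a solution of (**Pd**), send each job that belongs to an item to the site of that item. Weighting distances by item sizes multiplies the cost by at most $\rho$. Moving the small jobs to their sites under $\tau$, and opening those sites, adds at most $3\,\mathrm{OPT}$. Since $b_s\ge1$ and $\delta\le1/8$, the load of site $s$ is at most
$$(1+\delta)(1+2\delta)(b_s+2\delta)+\delta\le(1+8\delta)b_s.\qquad\square$$

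## 4. The Multi-Agent Cardinality Matching Inequality

Associate a graph $G$ with a typed instance. Its node set $V$ contains every job, and two nodes $s$ and $\hat s$ for every site. Node $s$ stands for the location of the site and node $\hat s$ for its agents. The table lists the edges, their lengths $\ell_e$, and the value $\chi_e$ that a point $(z,y,w)$ gives each of them.

| Edge $e$ | Length $\ell_e$ | Value $\chi_e$ |
|---|---|---|
| $\{j,s\}$ for a job $j$ and a site $s$ | $d(j,s)$ | $\sum_{i\in M_s}x_{ij}$ |
| $\{s,\hat s\}$ for a site $s$ | $f_s$ | $w_s$ |
| $\{j,j'\}$ for distinct jobs | $d(j,j')$ | $0$ |

The objective of (**Pd**) equals $\sum_e\ell_e\chi_e$. For $X\subseteq V$, let $N(X)$ be the set of jobs in $X$, and let $\nu(X)\in\mathbb Z_+^q$ count them by type. Let $M(X)$ be the union of the sets $M_s$ with $\hat s\in X$. Let $\partial X$ be the set of edges with exactly one end in $X$.

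**Definition 2.** A set $X\subseteq V$ is *matchable* if there are vectors $k^i\in\mathcal K_i$, for $i\in M(X)$, with $\sum_ik^i=\nu(X)$.

A set without jobs is matchable, and so is a disjoint union of matchable sets. The set $V$ is matchable because (**Pd**) is feasible.

Matchability can be tested efficiently. Group the agents by their sets $\mathcal K_i$, and use one integer variable for the number of agents in each group that take each vector. The number of variables depends only on $q$ and $K$, so the algorithm of Lenstra (1983) applies.

**Proposition 2.** If $X\subseteq V$ is not matchable, then the *Multi-Agent Cardinality Matching Inequality*
$$\sum_{e\in\partial X}\chi_e\ge1\tag{9}$$
is valid for (**Pd**).

**Proof:** Suppose that an integer solution violates (9). Then $\chi_e=0$ for all $e\in\partial X$. Whenever job $j$ is assigned to an agent of site $s$, the nodes $j$, $s$ and $\hat s$ therefore lie on the same side of the cut. Hence the agents in $M(X)$ receive exactly the jobs in $N(X)$, and $X$ is matchable. □

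The next example shows that inequalities must reach across arbitrarily many agents. Its job sizes come from a classical cutting stock instance.

**Example 1.** Fix $p\ge1$. There are $n_1=2p+1$ jobs of size 15, $n_2=3p+2$ jobs of size 10 and $n_3=5p+4$ jobs of size 6. Every site has zero fixed cost and one agent, and $\mathcal K_i$ consists of the vectors of total size at most 30. All jobs and $m=3p+2$ agents share one location. Another $n+p$ *spare* agents lie at distance 1 from it.

The total size is $30m-1$. If the $m$ local agents took all the jobs, one of them would have load 29. But 29 is not a nonnegative integer combination of 15, 10 and 6. So the local nodes form a set $X$ that is not matchable, and $\mathrm{OPT}_d\ge1$.

Now give each local agent the vectors $(2,0,0)$, $(0,3,0)$ and $(0,0,5)$ with weights $n_1/(2m)$, $n_2/(3m)$ and $n_3/(5m)$, and give the remaining weight to $0$. Leave the spare agents empty. Put $z_{ijk}=k_{t(j)}y_{ik}/n_{t(j)}$ and $w_s=1$. This point satisfies (4)–(7), has cost zero and violates (9).

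Take any set $W$ of at most $p$ agents. Let each draw a vector according to its weights, and fill these vectors with disjoint, uniformly random sets of jobs. Give every other job its own spare agent outside $W$. The result is a random integer solution whose mean agrees with our point on all variables of the agents in $W$. Thus the point satisfies every valid inequality in the variables of at most $p$ agents. □

## 5. Strength of the Multi-Agent Cardinality Matching Inequality

Let $v^+$ be the value of the linear relaxation of (**Pd**) with all inequalities (9) added. By Proposition 2, $v^+\le\mathrm{OPT}_d$.

We first buy edges of $G$ so that each component has a cheap fractional solution of its own. We then buy further edges so that each component is matchable. Finally, we round along the edges bought. The following constants depend only on $q$ and $K$:
$$H=(2K)^q,\qquad L=q!\,H^q,\qquad D=(q+1)(2qK+1)^q.$$

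### 5.1 Pricing the Job Types

For a price vector $p\in\mathbb R^q$, let $h_i(p)=\max\{p\cdot k:k\in\mathcal K_i\}$. This function is nonnegative because $0\in\mathcal K_i$. It is nondecreasing because $\mathcal K_i\subseteq\mathbb Z_+^q$. Let $P=\{r\in\mathbb Z^q:\|r\|_\infty\le H\}$.

**Proposition 3.** There are functions $\lambda_r:\mathbb R^q\to\mathbb R_+$, for $r\in P$, such that for all $p,p'\in\mathbb R^q$:

a) $p=\sum_r\lambda_r(p)\,r$;

b) $h_i(p)=\sum_r\lambda_r(p)\,h_i(r)$ for every agent $i$;

c) $|\lambda_r(p)-\lambda_r(p')|\le L\|p-p'\|_\infty$ for every $r\in P$.

**Proof:** Consider the hyperplanes $p\cdot(k-k')=0$ for distinct $k,k'\in\mathcal B$. They include the coordinate hyperplanes, so they cut $\mathbb R^q$ into a fan of pointed cones. Every $h_i$ is linear on each cone.

Each ray of the fan satisfies $q-1$ independent equations whose coefficient rows are integral and have $\ell_1$-norm at most $2K$. By Cramer's rule and Hadamard's inequality, the ray has a generator in $P$. Fix one generator for each ray.

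A fan of pointed cones has a simplicial refinement with the same rays (Cox et al. 2011, Section 11.1). For $p$ in a cone of this refinement, let $\lambda_r(p)$ be its coordinates with respect to the generators of that cone, and put $\lambda_r(p)=0$ for every other $r$. The definitions agree on common faces, and a) and b) hold.

On a full-dimensional cone the coordinates are $A^{-1}p$, where $A$ is a nonsingular integer matrix with entries at most $H$ in absolute value. The entries of $A^{-1}$ are at most $(q-1)!\,H^{q-1}$ in absolute value. This proves c) within a cone. In general, split the segment from $p$ to $p'$ at the cone boundaries and add the bounds. □

**Definition 3.** For $r\in P$, the *$r$-problem* is the following splittable capacitated facility location problem in the metric $d$.

- A job $j$ with $r_{t(j)}>0$ is a client with $r_{t(j)}$ units of demand.
- A job $j$ with $r_{t(j)}<0$ is a facility of capacity $-r_{t(j)}$ and fixed cost zero.
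- A site $s$ is a facility of capacity $u_s(r)=\sum_{i\in M_s}h_i(r)$ and fixed cost $f_s$.

An *$r$-plan* is a solution with integral flows $g^r(j,v)$ from clients $j$ to facilities $v$. Its cost is $\sum_{j,v}g^r(j,v)\,d(j,v)$ plus the fixed costs of the sites that receive flow.

**Proposition 4.** Let $r\in P$.

a) An $r$-plan of cost at most $6H\,\mathrm{OPT}_d$ can be found efficiently.

b) If every site houses one agent, there is an $r$-plan of cost at most $KH\,v^+$.

**Proof:** Take any point of the linear relaxation of (**Pd**), and let $C=\sum_{i,j}d(i,j)x_{ij}$. Each client $j$ sends $r_{t(j)}x_{ij}$ units to agent $i$. The agent forwards as much as it can to jobs $j'$ of negative price, sending at most $-r_{t(j')}x_{ij'}$ units to $j'$. It retains the positive part of
$$\sum_jr_{t(j)}x_{ij}=\sum_k(r\cdot k)\,y_{ik}\le h_i(r)(1-y_{i0})\le h_i(r)\,w_{s(i)}.$$
Shortcut the forwarded flow. We obtain a fractional flow for the $r$-problem that respects all capacities, leaves at most $u_s(r)w_s$ units at site $s$, and has transportation cost at most $HC$.

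For a), start from an optimal integer solution. By the integrality of transportation problems, the $r$-problem has optimal value at most $H\,\mathrm{OPT}_d$. It has at most $Hn$ units of demand. The deterministic algorithm of Bansal et al. (2012) finds in polynomial time a solution that respects all capacities and costs at most 6 times the optimum. Its flows can be taken integral.

For b), start from a point of value $v^+$, and note that $u_s(r)\le KH$. Charge an extra $f_s$ for every unit of flow that ends at site $s$. The fractional flow then costs at most $HC+KH\sum_sf_sw_s\le KH\,v^+$. Some integral flow costs no more, and it pays at least $f_s$ at every site that it uses. □

Choose an $r$-plan for every $r\in P$, and let $\Gamma$ be the sum of their costs. Let $E_1$ consist of the edges that carry flow in some plan, together with the edge $\{s,\hat s\}$ for every site that receives flow. Since the flows are integral,
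$$\ell(E_1)\le\Gamma.\tag{10}$$
We call the components of $(V,E_1)$ *blocks*. Although the plans were chosen independently of each other, they certify a cheap fractional solution for all job types at once.

**Proposition 5.** One can efficiently find numbers $x_{ij}\ge0$ such that:

a) $\sum_ix_{ij}=1$ for every job $j$, and $x_{ij}>0$ only if $j\in N(X)$ and $i\in M(X)$ for the same block $X$;

b) for every agent $i$, the vector $\xi^i=\big(\sum_{j\in N_t}x_{ij}\big)_{t=1}^q$ lies in $\operatorname{conv}\mathcal K_i$;

c) $\sum_{i,j}d(i,j)x_{ij}\le L\Gamma$.

**Proof:** Agents in blocks without jobs receive nothing. Let $X$ be a block that contains a job, say of type $t$. The plan for the $t$-th unit vector sends this job to a site, so $M(X)\ne\emptyset$.

Consider the linear program that minimizes $\sum d(i,j)x_{ij}$ subject to a) and b) within $X$. Its dual has a variable $\omega_j$ for each job and a vector $\pi^i\in\mathbb R^q$ for each agent. It reads
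$$\text{Maximize}\quad\sum_{j\in N(X)}\omega_j-\sum_{i\in M(X)}h_i(\pi^i)\qquad\text{s.t.}\quad\omega_j\le\pi^i_{t(j)}+d(i,j).\tag{11}$$
The zero vector is feasible for (11). Take any feasible solution, and for $v\in N\cup S$ define
$$\phi_t(v)=\min_{i\in M(X)}\{\pi^i_t+d(i,v)\},\qquad\psi_r(v)=\lambda_r(\phi(v))\ge0.$$
Then $\omega_j\le\phi_{t(j)}(j)$. Also $\phi(s(i))\le\pi^i$, so $h_i(\phi(s(i)))\le h_i(\pi^i)$. By Proposition 3 a) and b), the objective in (11) is at most
$$\sum_{r\in P}\Big[\sum_{j\in N(X)}\psi_r(j)\,r_{t(j)}-\sum_{s:\,\hat s\in X}\psi_r(s)\,u_s(r)\Big].\tag{12}$$

In the $r$-plan, each client in $X$ sends its whole demand to jobs in $X$ and to sites $s$ with $\hat s\in X$. No facility receives more than its capacity. Since $\psi_r\ge0$, the bracket in (12) is at most
$$\sum_{j\in N(X)}\sum_vg^r(j,v)\,\big(\psi_r(j)-\psi_r(v)\big).$$
The triangle inequality gives $\|\phi(j)-\phi(v)\|_\infty\le d(j,v)$. By Proposition 3 c), it follows that $\psi_r(j)-\psi_r(v)\le L\,d(j,v)$.

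Hence the value of (11) is at most $L$ times the transportation cost that all the plans incur within $X$. By duality, the primal program is feasible and obeys the same bound. Solve it for every block and add the bounds. □

### 5.2 Rounding the Cardinalities

We use the Steinitz lemma in the following form (Grinberg and Sevast'yanov 1980). Vectors in $\mathbb R^q$ that have $\ell_\infty$-norm at most $K$ and sum to zero can be ordered so that every partial sum has $\ell_\infty$-norm at most $qK$.

**Proposition 6.** Let $X$ be matchable, and list the agents of $M(X)$ as $1,\dots,m$ in any order. Let $\xi^i\in\operatorname{conv}\mathcal K_i$ satisfy $\sum_i\xi^i=\nu(X)$. One can efficiently find vectors $k^i\in\mathcal K_i$ such that:

a) $\sum_ik^i=\nu(X)$;

b) $\big\|\sum_{i\le l}(\xi^i-k^i)\big\|_1\le4KD$ for every $l$;

c) among the agents with $\xi^i\in\mathcal K_i$, at most $D$ have $k^i\ne\xi^i$.

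**Proof:** *First stage.* Write $\xi^i=\sum_ky_{ik}\,k$ as a convex combination of $\mathcal K_i$, using a single vector when $\xi^i\in\mathcal K_i$. Call an agent *settled* if one of its weights equals 1.

For $l=1,\dots,m$, let $A$ be the set of unsettled agents among $1,\dots,l$. Replace their weights by a vertex of the polytope of nonnegative weights that satisfy $\sum_ky_{ik}=1$ for $i\in A$ and leave $\sum_{i\in A}\sum_ky_{ik}\,k$ unchanged. A vertex has at most $|A|+q$ positive entries, so at most $q$ agents of $A$ remain unsettled. After step $m$, settle the remaining agents arbitrarily. Let $\bar k^i$ be the resulting vectors.

Immediately after step $l$, the mean vectors of agents $1,\dots,l$ still sum to $\sum_{i\le l}\xi^i$. At most $q$ of these agents change afterwards. The total change of each is at most $2K$ in the $\ell_1$-norm and at most $K$ in the $\ell_\infty$-norm. Therefore
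$$\Big\|\sum_{i\le l}(\xi^i-\bar k^i)\Big\|_1\le2qK\qquad\text{for every }l,\tag{13}$$
and the integer vector $e=\nu(X)-\sum_i\bar k^i$ has $\|e\|_\infty\le qK$. Moreover, $\bar k^i=\xi^i$ whenever $\xi^i\in\mathcal K_i$.

*Second stage.* Since $X$ is matchable, vectors $k^i\in\mathcal K_i$ satisfying a) exist. Choose them so that $J=\{i:k^i\ne\bar k^i\}$ is as small as possible. After grouping the agents by the pair $(\mathcal K_i,\bar k^i)$, this is again an integer program with a bounded number of variables.

The vectors $k^i-\bar k^i$, for $i\in J$, have $\ell_\infty$-norm at most $K$ and sum to $e$. By the minimality of $J$, no nonempty subfamily sums to zero. Add $q$ integer vectors of $\ell_\infty$-norm at most $K$ that sum to $-e$, and order the whole family by the Steinitz lemma.

The added vectors cut the others into at most $q+1$ consecutive runs. The partial sums that end within one run are distinct integer points of $[-qK,qK]^q$. Hence $|J|\le D$, which proves c). Together with (13), this bounds the norm in b) by $2qK+2KD\le4KD$. □

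### 5.3 Joining the Blocks

We maintain a partition of $V$ into *clusters*, which initially are the blocks. A cluster is *active* if it is not matchable. We also maintain numbers $\mu_X\ge0$, which initially are zero.

**Growth Step.** While there is an active cluster, raise $\mu_X$ at the same rate for all active clusters $X$. Stop when some edge $e$ leaving an active cluster satisfies $\sum_{X:\,e\in\partial X}\mu_X=\ell_e$. Select this edge and merge the two clusters that it joins.

Since $G$ is connected and $V$ is matchable, every active cluster has an edge leaving it. The step therefore ends after fewer than $|V|$ iterations.

Call an edge set $F$ *sufficient* if all components of $(V,E_1\cup F)$ are matchable. The selected edges form a sufficient set. Every superset of a sufficient set is sufficient.

**Deletion Step.** Examine the selected edges in reverse order of selection. Delete an edge if the remaining set is still sufficient. Let $E_2$ be the set that remains at the end.

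**Proposition 7.** The set $E_2$ is sufficient, and $\ell(E_2)\le(D+2)\,v^+$.

**Proof:** Sufficiency is preserved by each deletion. The Growth Step maintains $\sum_{X:\,e\in\partial X}\mu_X\le\ell_e$ for every edge $e$, and $\mu_X>0$ only if $X$ is not matchable. For a point of value $v^+$, inequality (9) thus gives
$$\sum_X\mu_X\le\sum_X\mu_X\sum_{e\in\partial X}\chi_e\le\sum_e\ell_e\chi_e=v^+.$$
Selected edges are tight, so $\ell(E_2)=\sum_X\mu_X\,|E_2\cap\partial X|$. It remains to show that in every iteration
$$\sum_{X\text{ active}}|E_2\cap\partial X|\le(D+2)\cdot(\text{number of active clusters}).\tag{14}$$

Fix an iteration, and let $F$ be the set of edges selected before it. Contract the current clusters. The edges of $E_2\setminus F$ then form a forest, and the other edges of $E_2$ lie inside clusters.

The set $F\cup E_2$ is sufficient. However, $(F\cup E_2)\setminus\{e\}$ is not sufficient for any $e\in E_2\setminus F$. Indeed, when the Deletion Step examined and kept $e$, the remaining set contained $F\cup E_2$.

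Consider a tree of the forest that has at least one edge. Let $Q$ be the union of its clusters, which is matchable. Let $Z_1,\dots,Z_l$ be its inactive leaves. Removing the edge at $Z_h$ splits $Q$ into $Z_h$ and $Q\setminus Z_h$. Since $Z_h$ is matchable,
$$Q\setminus Z_h\text{ is not matchable for any }h.\tag{15}$$
In particular, the tree contains an active cluster. Otherwise it would have an inactive leaf $Z_1$, and $Q\setminus Z_1$ would be a disjoint union of matchable sets.

We claim that $l\le D$. For the agents of each $Z_h$, choose vectors $\xi^i\in\mathcal K_i$ that sum to $\nu(Z_h)$. The rest of $Q$ is a union of blocks, and for its agents we take the vectors $\xi^i$ of Proposition 5. Altogether these vectors sum to $\nu(Q)$, so Proposition 6 applies to $Q$.

If $l>D$, then by part c) some $Z_h$ has $k^i=\xi^i$ for all its agents. The vectors $k^i$ of the other agents of $Q$ then sum to $\nu(Q\setminus Z_h)$. This contradicts (15) and proves the claim.

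Suppose that the tree has $a\ge1$ active clusters and $c$ inactive ones. The degrees of the inactive clusters sum to at least $2c-l$. The degrees of the active clusters therefore sum to at most
$$2(a+c-1)-(2c-l)\le2a+D\le(D+2)\,a.$$
Adding over all trees proves (14). □

### 5.4 The Integrality Gap and the Approximation Algorithm

**Theorem 8.** There is a constant $\alpha(q,K)=(2qK)^{O(q^2)}$ such that the following hold for every feasible typed instance.

a) A feasible solution of (**Pd**) with cost at most $\alpha(q,K)\,\mathrm{OPT}_d$ can be found efficiently.

b) If every site houses one agent, then $\mathrm{OPT}_d\le\alpha(q,K)\,v^+$.

**Proof:** Let $E=E_1\cup E_2$, and take $x$ and $\xi$ from Proposition 5. Let $Q$ be a component of $(V,E)$ that contains a job, and let $\ell_Q$ be the total length of its edges. The set $Q$ is matchable and is a union of blocks, so $\sum_{i\in M(Q)}\xi^i=\nu(Q)$.

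Traverse a spanning tree of $Q$ depth first. List the agents as $1,\dots,m$ in the order in which their nodes $\hat s$ are first visited. The triangle inequality gives
$$\sum_{l<m}d(s(l),s(l+1))\le2\ell_Q.$$
Apply Proposition 6 with this order to obtain vectors $k^i$.

For each type $t$, first send the jobs of that type to the agents according to $x$. Then, for each $l<m$, send $\sum_{i\le l}(\xi^i_t-k^i_t)$ units from agent $l$ to agent $l+1$, where a negative amount travels in the opposite direction. Every job supplies one unit, and agent $i$ is left with exactly $k^i_t$ units. By Proposition 6 b), the second movement costs at most $8KD\,\ell_Q$ over all types together.

Decompose these flows into paths and shortcut them. For each type we obtain a fractional solution of the transportation problem with unit supplies and integer demands $k^i_t$. An optimal integral solution costs no more. Doing this in every component gives a feasible solution of (**Pd**) with assignment cost at most $L\Gamma+8KD\,\ell(E)$.

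If an agent of site $s$ receives a job, then $\hat s$ is not isolated in $(V,E)$, and so $\{s,\hat s\}\in E$. The fixed costs are therefore at most $\ell(E)$. By (10) and Proposition 7, the total cost is at most
$$L\Gamma+(8KD+1)\big(\Gamma+(D+2)\,v^+\big).$$

For a), Proposition 4 a) gives $\Gamma\le6H|P|\,\mathrm{OPT}_d$, and $v^+\le\mathrm{OPT}_d$. All the steps are efficient, since the algorithm never has to compute $v^+$. For b), Proposition 4 b) gives $\Gamma\le KH|P|\,v^+$. Finally, $H$, $L$, $D$ and $|P|=(2H+1)^q$ are all at most $(2qK)^{O(q^2)}$. □

**Theorem 9.** For every rational $0<\varepsilon\le1$, the metric CCLP has a deterministic $(\alpha,1+\varepsilon)$-approximation with
$$\alpha=\exp\!\big(O(\varepsilon^{-2}\log^3(2\rho/\varepsilon))\big).$$
Its running time is at most a function of $\varepsilon$ and $\rho$ times a fixed polynomial in the input size. In particular, $\alpha$ depends only on $\varepsilon$ when no demand exceeds the smallest capacity, for arbitrary fixed costs and otherwise arbitrary capacities.

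**Proof:** Apply Theorem 8 a) to the typed instance of Proposition 1. For the values of $q$ and $K$ given there, $q^2\log(2qK)=O(\varepsilon^{-2}\log^3(2\rho/\varepsilon))$. □

## 6. The Cost Factor Must Depend on ε

In 3-Dimensional Matching we are given disjoint sets $A_1,A_2,A_3$, each with $n_0$ elements, and a family of triples from $A_1\times A_2\times A_3$. Petrank (1994) proved that there are constants $\gamma>0$ and $\Delta\ge3$ for which the following two cases are NP-hard to distinguish, even when each element lies in at most $\Delta$ triples.

- There are $n_0$ disjoint triples.
- Every family of disjoint triples has at most $(1-\gamma)n_0$ members.

Our reduction follows that of Garey and Johnson (1979) from this problem to 4-Partition. We replace the names of the elements by colours that are only locally distinct. This keeps the numbers bounded, while the metric makes it expensive to confuse two elements of the same colour.

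**Theorem 10.** There are constants $c,\varepsilon_0>0$ with the following property. Unless P = NP, the metric CCLP has no polynomial-time $(c\log(1/\varepsilon),1+\varepsilon)$-approximation for any fixed $0<\varepsilon\le\varepsilon_0$. This holds even if all capacities are equal and all fixed costs are zero.

**Proof:** Let $\varepsilon_0=\Delta^{-40}$ and $R=\lfloor\frac1{40}\log_\Delta(1/\varepsilon)\rfloor\ge1$. Take an instance as above, with $m\le\Delta n_0$ triples. We may assume that every element lies in some triple.

*Metric and colours.* The incidence graph of elements and triples has maximum degree at most $\Delta$. Let $d$ be the minimum of $R$ and the distance in this graph, which is a metric. Put $p=\Delta^{2R+1}$. Greedily give each element $v$ a colour $\kappa(v)\in\{1,\dots,p\}$ so that distinct elements at graph distance at most $2R$ have different colours.

*Jobs.* Each job has a signature in $\mathbb Z^8$. At each triple $(v_1,v_2,v_3)$ place one *triple job* with signature
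$$(-1,-1,-1,\ -\kappa(v_1),-\kappa(v_2),-\kappa(v_3),\ 0,0).$$
At each element $v\in A_h$ place as many *copies* as there are triples containing $v$. One is the *true* copy and has signature $(e_h,\ \kappa(v)e_h,\ g_h)$. The others are *dummy* copies and have signature $(e_h,\ \kappa(v)e_h,\ 0,0)$. Here $e_h$ is the $h$-th unit vector of $\mathbb Z^3$, and
$$g_1=(1,0),\qquad g_2=(0,1),\qquad g_3=(-1,-1).$$
There are $4m$ jobs, and their signatures sum to zero.

*Demands and sites.* Let $\beta=4p+1$ and $b=8\beta^8$. A job with signature $(\theta_0,\dots,\theta_7)$ has demand $b/4+\sum_l\theta_l\beta^l$. Since $|\sum_l\theta_l\beta^l|<\beta^8/4=b/32$, every demand is an integer greater than $b/5$. The total demand is $mb$. At each triple place one site of capacity $b$ and fixed cost zero.

We have $b\le\Delta^{16R+22}<\Delta^{40R}\le1/\varepsilon$. Hence every assignment with loads at most $(1+\varepsilon)b$ has loads at most $b$.

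*Structure of feasible assignments.* In such an assignment, every site has exactly four jobs and load exactly $b$. Each coordinate of the sum of their signatures has absolute value at most $4p<\beta$, so this sum is zero. By the first three coordinates, the site holds one triple job and one copy from each $A_h$. By the next three, the copies have the colours of the elements of that triple. By the last two, the copies are all true or all dummy. So exactly $n_0$ sites hold true copies.

*Case I: there are $n_0$ disjoint triples.* Give each site its own triple job. Give it the true copies of its elements if its triple is one of the $n_0$, and dummy copies otherwise. This assignment is feasible, and no job travels farther than 1. So $\mathrm{OPT}\le mb\le\Delta n_0b$.

*Case II: at most $(1-\gamma)n_0$ triples are disjoint.* Take any feasible assignment. Consider a site that holds true copies and whose four jobs all travel less than $R$. Let $(v_1,v_2,v_3)$ be the triple of its triple job. Its copy from $A_h$ belongs to an element that has colour $\kappa(v_h)$ and lies within graph distance $2R-1$ of $v_h$. That element must be $v_h$.

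Each element has only one true copy, so the triples obtained from such sites are disjoint. At least $\gamma n_0$ sites therefore hold a job that travels distance $R$, and the cost is at least $\gamma n_0Rb/5$.

An $(\alpha,1+\varepsilon)$-approximation with $\alpha<\gamma R/(5\Delta)$ would distinguish the two cases. Run it for its polynomial time bound, and check whether it returns a feasible assignment of cost at most $\alpha\Delta n_0b$. Since $R\ge\frac1{80}\log_\Delta(1/\varepsilon)$, the theorem follows. □

## 7. Concluding Remarks and Future Research Possibilities

For the metric CCLP without bottlenecks, any fixed positive overload suffices for a constant cost factor. Unless P = NP, that factor must grow as the overload tends to zero. The positive result comes from disaggregating agents by their cardinality vectors and requiring every part of the instance that cannot match its cardinalities to connect to the rest.

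Several questions remain. Our upper bound is exponential in a power of $1/\varepsilon$, so it is not a practical guarantee, and it is far above the logarithmic lower bound. It also depends on $\rho$. We do not know whether this dependence can be removed when some jobs are much larger than some sites. The treatment of small jobs in Proposition 1 uses the proportionality of assignment costs to demands, so other job weights would need a new argument.

On the polyhedral side, we have not determined when (9) defines a facet, nor the complexity of separating it. The Growth Step produces a laminar family of these inequalities, which would be a natural initial pool of cuts in a computational study.
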